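# Limits of Shifted Compression: A Data-Rate Theorem and Matching Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods such as DIANA compress the difference between a local gradient and an auxiliary vector, the *shift*. Shulgin and Richtárik (2022) unified these methods. They showed that $\kappa(1+\omega/n)\ln(1/\varepsilon)$ iterations suffice if the shifts are the local gradients at the optimum. We determine how much any other choice of shifts can gain in high dimension. Our main result is a data-rate inequality that holds for every shift rule, however adaptive or nonlinear. With $b$ uploaded bits per coordinate per round, it gives the exact limit on the step-size,
$$\frac{2n}{\omega L}\Big(1+\sqrt{(\omega/n-1)(4^b-1)}\Big)\qquad\text{for }\omega/n>4^b,$$
as the number of workers $n$ and the condition number $\kappa$ grow. A new method attains this limit on quadratics. At the usual communication budget and for $\omega\gg n$, the known complexity can be improved by a factor of four and no more. A retuned DIANA gains this factor on general smooth strongly convex problems with large $\kappa$.

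## 1 INTRODUCTION

A master and $n\ge2$ workers solve
$$\min_{x\in\mathbb R^d}\Big[f(x):=\frac1n\sum_{i=1}^nf_i(x)\Big].\tag{$\star$}$$
Worker $i$ holds a convex $L$-smooth function $f_i$, and $f$ is $\mu$-strongly convex with minimizer $x^\star$. Gradients are sent through independent unbiased compressors with variance parameter $\omega>0$. We write $\kappa=L/\mu$ and $\rho=\omega/n$.

**Shifted compression.** The DCGD-SHIFT framework of Shulgin and Richtárik (2022) compresses $\nabla f_i(x^k)-h_i^k$ and leaves the shifts $h_i^k$ open. It contains DIANA (Mishchenko et al., 2019), Rand-DIANA, and DCGD-STAR, which is given the "optimal shifts" $\nabla f_i(x^\star)$. Their Theorem 2 bounds the complexity of DCGD-STAR by $\kappa(1+\rho(1-\delta))\ln(1/\varepsilon)$. Here $\delta$ is the contraction parameter of an optional second compressor that refines the shift.

One might hope that a better predictor of the gradient would remove the factor $\rho$. Predictors that exploit temporal correlation have been proposed, for example by Edin et al. (2024). We ask how much any predictor can achieve.

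**Known upper bounds.** The sharpest guarantee for DIANA that we know approaches $\kappa(1+4\rho)\ln(1/\varepsilon)$ for large $\kappa$ (Condat and Richtárik, 2022). Momentum (Li et al., 2020) and biased estimators (Richtárik et al., 2021) can be faster, but they leave the framework.

**Known lower bounds.** He et al. (2023) show that the optimal complexity of linear-span methods, momentum included, is of order $(\omega+(1+\omega/\sqrt n)\sqrt\kappa)\ln(1/\varepsilon)$. For large $\kappa$ this is far below $\kappa\rho$, and it does not cover shifts given by an oracle or by arbitrary encodings. Lin et al. (2022) find the exact rate of quantized gradient descent with one worker. Berg Thomsen et al. (2026) give tight rates for specific error-feedback methods. We know of no earlier bound that gives the limit of all shift rules.

**Table 1.** Iterations per unit of $\ln(1/\varepsilon)$, to leading order for large $n$ and $\kappa$. Here $\delta=1-4^{-b}$, and $\gamma_\star$ is defined in (2). The first row allows adaptive step-sizes; the others use a constant one.

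| Regime | Previous upper bound | Best possible | Lower / upper bound |
|---|---|---|---|
| $b=\Theta(1/\omega)$, $\rho\gg1$, $\kappa\ll n$ | $\kappa\rho$ | $\kappa\rho$ | Cor. 2 / DCGD-STAR |
| $b=\Theta(1/\omega)$, $\rho\gg1$, $\kappa\gg n\omega$ | $\kappa\rho$ | $\kappa\rho/4$ | Cor. 1 / Thm. 2 |
| $1/\rho\le\delta\le1/2$ | $\Theta(\kappa\rho)$ | $\Theta(\kappa\sqrt{\rho/\delta})$ | Cor. 1 / Thm. 3 |
| fixed $b,\rho$; quadratics | $\kappa(1+\rho(1-\delta))$ | $1/(2\gamma_\star\mu)$ | Cor. 1 / Thm. 4 |

**Summary of contributions.**

**1. A lower bound for every shift.** Theorem 1 bounds the error of a run from below in terms of the step-sizes used and the bits uploaded. The rule may know the optimal shifts.

**2. Sharp rates at the usual budget.** For $\kappa\ll n$, DCGD-STAR is optimal, leading constant included. For large $\kappa$, learned shifts beat its guarantee by exactly a factor of four.

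**3. The exact value of extra bits.** A second compressor is worth much more than the factor $1-\delta$. For $\delta=1/2$ it saves a factor of order $\sqrt{\omega/n}$. A new method, Leaky-DIANA, attains the exact trade-off on quadratics.

## 2 GENERAL FRAMEWORK

### 2.1 Compression Operators

**Definition 1 (Unbiased compressor).** We write $\mathcal Q\in\mathbb U(\omega)$ if $\mathbf E\,\mathcal Q(u)=u$ and $\mathbf E\|\mathcal Q(u)-u\|^2\le\omega\|u\|^2$ for all $u$.

Our lower bound uses the *sign sketch*. Let $s_1,\dots,s_K\sim\mathcal N(0,I_d)$ be fresh shared random vectors. Let $\hat r$ be the unbiased random rounding of $\|u\|$ to a neighbouring integer power of $1+1/d$. Put $\mathcal Q(0)=0$ and
$$\mathcal Q(u)=\frac{\hat r}{K}\sqrt{\frac\pi2}\sum_{j=1}^K\operatorname{sign}\langle s_j,u\rangle\,s_j.\tag{1}$$
This operator is unbiased, and expanding the square gives $\mathbf E\|\mathcal Q(u)\|^2\le(1+d^{-2})(1+\frac{\pi d}{2K})\|u\|^2$. We take the least $K$ for which this factor is at most $1+\omega$. Then $\mathcal Q\in\mathbb U(\omega)$, and a message consists of $\hat r$ and $K\sim\pi d/(2\omega)$ signs.

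For upper bounds we also use the classical random spherical code (see Albasyoni et al., 2020). The worker sends $\hat r$ and the index of the best aligned of $2^{\lceil bd\rceil}$ shared uniform unit vectors. The alignment tends to $\sqrt\delta$ as $d\to\infty$, where $\delta=1-4^{-b}$. Dividing by its mean gives an unbiased compressor whose parameter tends to $1/\delta-1$.

### 2.2 The Meta-Algorithm

Round $k$ of DCGD-SHIFT is
$$m_i^k=\mathcal Q_i\big(\nabla f_i(x^k)-h_i^k\big),\qquad g^k=\frac1n\sum_i(h_i^k+m_i^k),\qquad x^{k+1}=x^k-\gamma_kg^k.$$
All compressor calls use independent randomness.

**Definition 2 (Shift rule).** Before the compressors of a round are drawn, the workers and the master may exchange arbitrary messages. Downlink, computation, memory and shared randomness are free. All uploads, including the $m_i^k$, are bit strings. For each value of the shared randomness, the possible upload transcripts of $T$ rounds form a prefix-free set. The shifts $h_i^k$ and the step-size $\gamma_k>0$ are measurable functions of the bits uploaded and the shared randomness drawn so far.

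Let $B_T$ be the total number of bits uploaded in $T$ rounds. The rule has **rate $b$** if, on every instance, $B_T\le bndT$ with probability at least $1/2$.

The definition asks that the master know each shift, although the algorithm uses only their average. This costs nothing for a method that computes the average on all inputs. Replacing one worker's input by another that produces the same messages changes neither the average nor the other shifts, so that worker's shift is determined by the messages.

In the lower bounds, the rule also knows $f$, $x^\star$ and all $\nabla f_i(x^\star)$ for free, and actual bits are counted. When quoting the rate of a particular method, we follow the usual convention that a rounded norm costs $o(d)$ bits. With (1), DIANA and DCGD-STAR without a second compressor have rate $\Theta(1/\omega)$.

For a tuple $v=(v_i)_{i\le n}$ write $\|v\|_n^2=\frac1n\sum_i\|v_i\|^2$, and let $F(x)=(\nabla f_i(x))_i$. *Accuracy $\varepsilon$* means
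$$\mathbf E\|x^T-x^\star\|^2\le\varepsilon E_0,\qquad E_0:=\|x^0-x^\star\|^2+\|F(x^\star)\|_n^2/L^2.$$

## 3 LIMITS OF THE SHIFTS

Fix $q\in\{1/n,\dots,(n-1)/n\}$ and put $\lambda=qL$. Assign to the $d$ coordinates, in cyclic order, all subsets of $qn$ workers. Let $D_i$ be the diagonal projection onto the coordinates whose subset contains $i$. For a Haar-distributed orthogonal matrix $U$, set
$$f_i(x)=\tfrac12\langle x,A_ix\rangle,\qquad A_i=L\,UD_iU^\top.$$
For every $U$ we have $f(x)=\frac\lambda2\|x\|^2$, $x^\star=0$ and $F(x^\star)=0$. Define
$$\Lambda_\lambda(\gamma)=(1-\gamma\lambda)^2+\gamma^2\rho\,\lambda(L-\lambda).$$

**Theorem 1 (Data-rate inequality).** Fix $n,q,\omega,T$. Run DCGD-SHIFT on this instance from a deterministic $x^0\ne0$, with the compressors (1) and any shift rule. With probability tending to one as $d\to\infty$, uniformly over shift rules,
$$\frac{\|x^T-x^\star\|^2}{\|x^0-x^\star\|^2}\ \ge\ \frac12\cdot4^{-\frac{B_T}{(n-1)(d-nT-1)}}\prod_{k=0}^{T-1}\Lambda_\lambda(\gamma_k).$$

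The factor $\Lambda_\lambda$ measures how the master's uncertainty about the local gradients grows in one round. The descent step shrinks the old uncertainty. The compression noise, whose size is proportional to the shift error, moves the iterate in a new direction where the local Hessians are unknown. Only uploaded bits can offset this growth. The statement parallels the data-rate theorems of control theory (Tatikonda and Mitter, 2004; Nair and Evans, 2004), with the instability created here by the compressor.

### 3.1 Constant Step-Sizes

Put $\bar b=bn/(n-1)$ and
$$\gamma_\star(\rho,b)=\begin{cases}\dfrac{2}{\rho L}\Big(1+\sqrt{(\rho-1)(4^b-1)}\Big),&\rho>4^b,\\[2mm] 2/L,&\rho\le4^b.\end{cases}\tag{2}$$

**Corollary 1 (Step-size limit).** Let $\Delta:=1/n+1/\kappa<1/2$ and $\varepsilon<1/5$, and let $d$ be sufficiently large in terms of $n,\omega,b,T$. Suppose that a rule of rate $b$, with compressors (1) and a constant step-size $\gamma$, has accuracy $\varepsilon$ after $T$ rounds on all quadratic instances of $(\star)$. Then
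$$\gamma<\bar\gamma:=\frac{\gamma_\star(\rho,\bar b)}{1-2\Delta}\qquad\text{and}\qquad T\ge\frac12\Big(\frac1{\bar\gamma\mu}-1\Big)\ln\frac1\varepsilon.$$

If $n,\kappa,\rho\to\infty$ and $b=o(n/\omega)$, this gives $T\ge(1-o(1))\frac{\kappa\rho}4\ln\frac1\varepsilon$. To go below this bound, a rule needs about $n$ times as many bits as the compressed gradients use.

### 3.2 Adaptive Step-Sizes

**Corollary 2 (Optimality of DCGD-STAR).** Let $\kappa\ge2$, $q=\lceil n/\kappa\rceil/n$ and $\varepsilon<1/5$, with $d$ and the compressors as above. A rule of rate $b$ with arbitrary adaptive step-sizes that has accuracy $\varepsilon$ on all quadratic instances needs
$$T\ge\Big(\frac{q}{\rho(1-q)}+\bar b\ln4\Big)^{-1}\ln\frac1{5\varepsilon}.$$

For $b=O(1/\omega)$ and $1\ll\kappa\ll n$, the factor before the logarithm is $(1-o(1))\kappa\rho$. When $\rho\gg1$, this matches the guarantee $\kappa(1+\rho)$ of DCGD-STAR.

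## 4 ATTAINING THE LIMITS

The methods in this section start from zero shifts and do not know $F(x^\star)$. They work in every dimension and with all compressors of the stated classes. The constant $C$ may depend on the parameters, but not on $d$, $k$ or the instance.

### 4.1 Learning the Shifts Slowly

DIANA uses the update $h_i^{k+1}=h_i^k+\alpha m_i^k$.

**Theorem 2 (DIANA).** Let $0<\eta\le1/2$ and $\kappa\ge\frac{4(1+\omega)^2}{\eta^5(1+\rho)}$. Choose
$$\alpha=\frac\eta{1+\omega},\qquad\gamma=\frac{1-\eta}{1+2\eta}\cdot\frac2{L(1+\rho)}.$$
Then, on every instance of $(\star)$,
$$\mathbf E\|x^k-x^\star\|^2\le C\Big(1-\frac{2\gamma\mu}{1+\eta}\Big)^kE_0.$$

As $\varepsilon\to0$, the complexity is $(1+O(\eta))\frac{\kappa(1+\rho)}4\ln\frac1\varepsilon$. The gain over DCGD-STAR comes from the slowly varying part of the gradient, which a learned shift follows and a fixed shift does not.

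### 4.2 A Second Compressor

As in Condat and Richtárik (2022), let the shifts use their own compressors $\mathcal Q_i'\in\mathbb U(1/\delta-1)$, where $\delta\in(0,1]$:
$$h_i^{k+1}=h_i^k+\delta\,\mathcal Q_i'\big(\nabla f_i(x^k)-h_i^k\big).\tag{3}$$

**Theorem 3 (Two compressors).** With (3) and $\gamma=\min\{\delta,\sqrt{\delta/\rho}\}/(27L)$, on every instance of $(\star)$,
$$\mathbf E\|x^k-x^\star\|^2\le2(1-\gamma\mu)^kE_0.$$

For $1/\rho\le\delta\le1/2$, the method can be run at rate $O(\delta)$. Its complexity $O(\kappa\sqrt{\rho/\delta}\,\ln\frac1\varepsilon)$ then matches Corollary 1 up to a constant.

### 4.3 Leaky DIANA

Let $\mathcal Q_i''\in\mathbb U(\sqrt n)$ and $h_i^{-1}=c_i^0=y_i^0=0$. Leaky-DIANA forms its shifts by
$$\begin{aligned}
G^k&=\tfrac1n\textstyle\sum_i\big[h_i^{k-1}+\mathcal Q_i''(\nabla f_i(x^k)-h_i^{k-1})\big],\\
p_i^k&=\nabla f_i(x^k)-G^k-c_i^k-y_i^k,\qquad\hat p_i^k=\mathcal Q_i'(p_i^k),\\
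h_i^k&=G^k+c_i^k+y_i^k+\delta\hat p_i^k,\\
c_i^{k+1}&=c_i^k+\nu\hat p_i^k,\qquad y_i^{k+1}=\theta\big(y_i^k+\delta(c_i^k+\hat p_i^k)\big).
\end{aligned}$$
The broadcast vector $G^k$ estimates the common part of the gradients. The slow memory $c_i$ learns the persistent local part. The fast memory $y_i$ is damped by $\theta$ in each round, as in classical predictive coding.

**Theorem 4 (Leaky-DIANA).** Fix $\rho,b>0$ and $\eta\in(0,1)$, and put $\delta=1-4^{-b}$. There are $\theta,\nu\in(0,1)$ and $\gamma\ge(1-\eta)\gamma_\star(\rho,b)$ with the following property. For all sufficiently large $n$ and $\kappa$, with $\omega=\rho n$, every quadratic instance of $(\star)$ satisfies
$$\mathbf E\|x^k-x^\star\|^2\le C\big(1-(1-\eta)\gamma\mu\big)^{2k}E_0.$$

With a spherical code for $\mathcal Q_i'$ and sign sketches elsewhere, the method has rate $b+O(n^{-1/2})$ in high dimension. Thus (2) is exact on quadratics. In particular, for large $n$ and $\kappa$, shifts can restore the speed of uncompressed gradient descent on quadratics precisely when $b\ge\frac12\log_2(\omega/n)$.

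**Scope.** The lower bounds use one finite-bit member of $\mathbb U(\omega)$, so they limit every guarantee stated for that class. We do not prove them for Rand-K, and we do not estimate the required dimension. For non-quadratic problems and fixed $b>0$, the exact constant remains open.

# Supplementary Material

## A BASIC FACTS

**Cocoercivity.** Since each $f_i$ is convex and $L$-smooth,
$$\|\nabla f(x)-\nabla f(w)\|^2\le\|F(x)-F(w)\|_n^2\le L\langle\nabla f(x)-\nabla f(w),x-w\rangle.\tag{4}$$

**Second moment.** Given the current $x$ and $h$, put $D=\|F(x)-h\|_n^2$. Independence of the compressors gives
$$\mathbf E\|g\|^2\le N:=\|\nabla f(x)\|^2+\rho D.\tag{5}$$

**Shift update.** Let $h_i^+=h_i+\alpha\mathcal Q_i(\nabla f_i(x)-h_i)$ with $\mathcal Q_i\in\mathbb U(\omega)$. For any fixed tuple $v$, the bias–variance decomposition gives
$$\mathbf E\|h^+-v\|_n^2\le(1-\alpha)\|h-v\|_n^2+\alpha\|F(x)-v\|_n^2-\alpha\big(1-\alpha(1+\omega)\big)D.\tag{6}$$

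**Small balls.** Let $\vartheta$ be uniform on a unit sphere of dimension $m\ge p+1$, where $p>0$. For every point $y$ of the ambient space,
$$\mathbf E\|\vartheta-y\|^{-p}\le p+1.\tag{7}$$
Indeed, a ball of radius $t<1$ meets the sphere in a cap of angular radius at most $\arcsin t$. Substituting $\sin\psi=ts$ in $\int_0^{\arcsin t}\sin^{m-1}\psi\,d\psi$ shows that this cap has measure at most $t^m$. Integrating the tail gives (7).

**Volumes.** For a matrix $V$, let $\operatorname{vol}(V)=\det(V^\top V)^{1/2}$. This is the product of the Gram–Schmidt lengths of its columns.

## B PROOFS

### B.1 Proof of Theorem 1 (Data-Rate Inequality)

We construct $T$ vectors on which the master can predict the local Hessians. If $x^T$ is small, these vectors span a large volume compared with the prediction errors. A counting argument shows that this requires many bits.

Throughout, $o(1)$ denotes a quantity whose norm tends to zero in probability as $d\to\infty$, uniformly over shift rules. Let $R$ be all the shared randomness, including the sketch vectors. It is independent of $U$.

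**Step 1: Notation.** Choose orthonormal vectors $c_1,\dots,c_{n-1}\in\mathbb R^n$ orthogonal to $\mathbf 1$. Put
$$\tau^2=\frac{n\lambda(L-\lambda)}{n-1},\qquad W_j=\frac1\tau\sum_ic_{ji}A_i,\qquad y_j^k=\frac1\tau\sum_ic_{ji}h_i^k.$$
The indicator vector of a uniform $qn$-subset has mean $q\mathbf 1$ and covariance $\frac{nq(1-q)}{n-1}(I-\mathbf 1\mathbf 1^\top/n)$. Hence the $W_j$, which have bounded norm, satisfy
$$\tfrac1d\operatorname{tr}W_j\to0,\qquad\tfrac1d\operatorname{tr}(W_jW_l)\to\mathbb 1\{j=l\}.\tag{8}$$

Define
$$e_i^k=A_ix^k-h_i^k,\qquad\sigma_k^2=\gamma_k^2\rho\|e^k\|_n^2,\qquad a_k=1-\gamma_k\lambda,\qquad S_k=\gamma_k^2\rho\lambda(L-\lambda),$$
so that $\Lambda_k:=\Lambda_\lambda(\gamma_k)=a_k^2+S_k$. The iteration reads
$$x^{k+1}=a_kx^k+z^k,\qquad z^k=-\frac{\gamma_k}n\sum_i\big(\mathcal Q_i(e_i^k)-e_i^k\big).$$
By Bessel's inequality,
$$\frac1{n-1}\sum_j\|W_jx^k-y_j^k\|^2\le\frac{\sigma_k^2}{S_k}.\tag{9}$$

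Almost surely all $x^k$ and $e_i^k$ are nonzero, by induction on $k$. Given $R$, the pair $(x^k,h_i^k)$ has countably many possible values. For fixed $x\ne0$ and $h$, the event $A_ix=h$ is null, because $\langle x,A_ix\rangle$ has a continuous law. So $x^k\ne0$ implies $e_i^k\ne0$. Then $\mathcal Q_i(e_i^k)$ has a conditional density, so $x^{k+1}\ne0$.

**Step 2: The noise points in new directions.** For $u\ne0$ put $\hat u=u/\|u\|$. Write $s_j=t_j\hat u+s_j^\perp$ in (1), with $s_j^\perp\perp u$. The vector
$$\xi=K^{-1/2}\sum_j\big(t_j\hat u+\operatorname{sign}(t_j)s_j^\perp\big)$$
is standard Gaussian, and
$$\mathcal Q(u)=\hat r\Big[\sqrt{\tfrac\pi2}\,\tfrac1K\textstyle\sum_j|t_j|\,\hat u+\sqrt{\tfrac{\pi}{2K}}\big(\xi-\langle\xi,\hat u\rangle\hat u\big)\Big].$$
By the law of large numbers, $\mathcal Q(u)-u=\|u\|\big(\sqrt{\omega/d}\,\xi+o(1)\big)$. Summing over the workers gives
$$z^k=\sigma_k\big(\xi^k/\sqrt d+o(1)\big),\tag{10}$$
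where $\xi^k$ is standard Gaussian conditionally on $U$ and on everything before the compression in round $k$. In particular, $U,\xi^0,\dots,\xi^{T-1}$ are independent.

Let $Z=[x^0/\|x^0\|,\,z^0/\sigma_0,\dots,z^{T-1}/\sigma_{T-1}]$. The vector $U^\top x^0/\|x^0\|$ is uniform on the sphere. The $U^\top\xi^k$ are standard Gaussians, independent of it and of one another. The matrices $U^\top W_jU$ are deterministic and bounded. So (8), (10) and Chebyshev's inequality show that $[Z,W_1Z,\dots,W_{n-1}Z]$ has Gram matrix $I+o(1)$.

This matrix is therefore a near-isometry on $\mathbb R^{n(T+1)}$. Consequently, simultaneously for all $d\times T$ matrices $V$ with columns in the span of $Z$,
$$\operatorname{vol}[V,W_1V,\dots,W_{n-1}V]=(1+o(1))\operatorname{vol}(V)^n.\tag{11}$$

**Step 3: Test vectors.** Put
$$v^k=\Lambda_kx^k-a_kx^{k+1}=S_kx^k-a_kz^k,\qquad V=[v^0,\dots,v^{T-1}],\qquad Y_{jk}=S_ky_j^k.$$
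These weights are those of one-step Gaussian smoothing, which also underlies the log-determinant formula of Tanaka et al. (2017). The pair $(V,Y)$ is a function of $R$ and the transcript. The prediction errors are
$$W_jv^k-Y_{jk}=S_k(W_jx^k-y_j^k)-a_kW_jz^k.$$

By Step 2, $\|W_jz^k\|^2=(1+o(1))\sigma_k^2$. The vector $W_j(W_jx^k-y_j^k)$ is determined before $\xi^k$ is drawn. By (9) and (10), the cross term in the squared error is therefore $|a_k|\sqrt{S_k}\,\sigma_k^2\,o(1)=\Lambda_k\sigma_k^2\,o(1)$. Using (9) again,
$$\frac1{n-1}\sum_j\|W_jv^k-Y_{jk}\|^2\le(1+o(1))\Lambda_k\sigma_k^2.\tag{12}$$

Two triangular changes of basis give
$$\operatorname{vol}[V,x^T]=\Big(\prod_k\Lambda_k\Big)\operatorname{vol}[x^0,\dots,x^T]=\Big(\prod_k\Lambda_k\Big)\operatorname{vol}[x^0,z^0,\dots,z^{T-1}].$$
Since $\operatorname{vol}(Z)=1+o(1)$ and $\operatorname{vol}[V,x^T]\le\operatorname{vol}(V)\|x^T\|$, we obtain
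$$\operatorname{vol}(V)\ge(1-o(1))\frac{\|x^0\|}{\|x^T\|}\prod_k\Lambda_k\sigma_k.\tag{13}$$

Define
$$\Gamma(V,Y)=\frac{\operatorname{vol}[V,W_1V,\dots,W_{n-1}V]}{\operatorname{vol}(V)\prod_{j,k}\|W_jv^k-Y_{jk}\|},$$
with $\Gamma=0$ if the numerator vanishes. Combine (11)–(13) with the inequality of arithmetic and geometric means. The $\sigma_k$ cancel, leaving
$$\Gamma(V,Y)\ge(1-o(1))\Big(\frac{\|x^0\|^2}{\|x^T\|^2}\prod_k\Lambda_k\Big)^{(n-1)/2}.\tag{14}$$

**Step 4: Counting.** Let $p=d-nT-1$ and $J=(n-1)T$. We claim that every *deterministic* pair $(V,Y)$ satisfies
$$\mathbf E_U\,\Gamma(V,Y)^p\le d^J.\tag{15}$$
We may assume that $V$ has full rank. Let $O$ be an independent Haar orthogonal map that fixes the span of $V$ pointwise. Then $OU$ has the law of $U$. Replacing $U$ by $OU$ replaces $W_jv^k$ by $OW_jv^k$ and preserves both volumes.

Condition on $U$. List the vectors $W_jv^k$ as $w_1,\dots,w_J$, with predictions $Y_1,\dots,Y_J$. Let $\ell_s$ be the distance from $w_s$ to the span of $V,w_1,\dots,w_{s-1}$. If some $\ell_s$ is zero, then $\Gamma=0$. Otherwise
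$$\Gamma=\prod_s\frac{\ell_s}{\|Ow_s-Y_s\|}.$$
Given $Ow_1,\dots,Ow_{s-1}$, the vector $Ow_s$ is uniform on a sphere of radius $\ell_s$ and dimension $d-T-s\ge p+1$. Applying (7) for $s=J,\dots,1$ proves (15).

Now fix $R$. Each possible transcript $\pi$ determines a pair $(V_\pi,Y_\pi)$. By Markov's inequality, $\Gamma(V_\pi,Y_\pi)^p>d^{J+1}2^{|\pi|}$ has probability at most $2^{-|\pi|}/d$. Kraft's inequality gives $\sum_\pi2^{-|\pi|}\le1$. So, with probability at least $1-1/d$, the actual pair satisfies
$$\Gamma(V,Y)\le d^{(J+1)/p}\,2^{B_T/p}.$$
Since $d^{(J+1)/p}\to1$, comparison with (14) proves the theorem. ∎

### B.2 Proofs of Corollaries 1 and 2

The hard instance belongs to $(\star)$ whenever $q\ge1/\kappa$. Suppose that $\Lambda_\lambda(\gamma_k)\ge\Lambda$ always holds. Intersect the event in Theorem 1 with $\{B_T\le bndT\}$ and average over $U$. For large $d$, some fixed $U$ then gives
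$$\mathbf E\|x^T-x^\star\|^2\ge\tfrac15\big(4^{-\bar b}\Lambda\big)^TE_0.\tag{16}$$

**Corollary 1.** If all $f_i$ equal $\frac\ell2\|x\|^2$, conditional Jensen's inequality gives $\mathbf E\|x^T\|^2\ge(1-\gamma\ell)^{2T}\|x^0\|^2$. Taking $\ell=L$ shows that $a:=\gamma L<2$. This proves $\gamma<\bar\gamma$ when $\rho\le4^{\bar b}$.

Now let $\rho>4^{\bar b}$, and suppose that $\gamma\ge\bar\gamma$. Completing the square gives
$$\Lambda_{qL}(\gamma)=1+\frac{(a\rho-2)^2}{4(\rho-1)}-a^2(\rho-1)(q-q_\star)^2,\qquad q_\star=\frac{a\rho-2}{2a(\rho-1)}\in[0,1].$$
Some admissible $q\ge1/\kappa$ lies within $\Delta$ of $q_\star$. The assumption $\gamma\ge\bar\gamma$ implies
$$\frac{a\rho-2}{2\sqrt{\rho-1}}\ge\sqrt{4^{\bar b}-1}+a\Delta\sqrt{\rho-1}.$$
Hence $\Lambda_{qL}(\gamma)\ge4^{\bar b}$, and (16) contradicts $\varepsilon<1/5$.

The bound on $T$ is trivial if $\bar\gamma\mu\ge1$. Otherwise take $\ell=\mu$ and use $-\ln(1-s)\le s/(1-s)$. ∎

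**Corollary 2.** Put $M=\rho(1-q)/q$. Then $\min_\gamma\Lambda_{qL}(\gamma)=M/(1+M)\ge e^{-1/M}$. Substituting this into (16) proves the claim. ∎

### B.3 Proof of Theorem 2 (DIANA)

We compare the shifts with the gradients at a proximal point of the current iterate. The use of a Moreau envelope as a potential follows Davis and Drusvyatskiy (2019).

Let $t=\eta^2/(2\mu)$, and let $w=w(x)$ attain the minimum in
$$\Psi(x)=\min_w\big\{\|x-w\|^2+2t(f(w)-f(x^\star))\big\}.$$
Then $x-w=t\nabla f(w)$. Put $M=\langle\nabla f(x)-\nabla f(w),x-w\rangle$ and $\sigma=\|h-F(w)\|_n^2$. A plus sign marks the next round, and expectations are conditional on the current state. Using $w$ as a candidate in $\Psi(x^+)$, together with (5), gives
$$\mathbf E\Psi^+\le\Psi-2\gamma M-2\gamma t\|\nabla f(w)\|^2+\gamma^2N.\tag{17}$$

We have $x^+-x=(w^+-w)+t(\nabla f(w^+)-\nabla f(w))$. So (4) and $\|u+v\|^2\ge4\langle u,v\rangle$ yield
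$$\|F(w^+)-F(w)\|_n^2\le\frac L{4t}\|x^+-x\|^2.$$
Combine this with (4), (6) and $\|u+v\|^2\le(1+\frac\alpha2)(\|u\|^2+\frac2\alpha\|v\|^2)$:
$$\mathbf E\sigma^+\le\big(1-\tfrac\alpha2\big)\sigma+\alpha\big(1+\tfrac\alpha2\big)\Big[LM-(1-\eta)D+\frac{L\gamma^2N}{2\alpha^2t}\Big].\tag{18}$$

Set $c=(1+2\eta)\gamma^2\rho/(1-\eta)$ and $\bar\sigma=c\sigma/(\alpha(1+\alpha/2))$. The hypothesis on $\kappa$ gives $2\gamma\mu\le\eta^5/(1+\omega)^2$. Since $cL\le2\gamma$, it follows that $cL/(2\alpha^2t)\le\eta$. Add (17) to the rescaled (18). The terms in $D$ cancel:
$$\begin{aligned}\mathbf E[\Psi^++\bar\sigma^+]+\eta\gamma^2N\le{}&\Psi+\big(1-\tfrac\alpha2\big)\bar\sigma\\&-(2\gamma-cL)M-2\gamma t\|\nabla f(w)\|^2+(1+2\eta)\gamma^2\|\nabla f(x)\|^2.\end{aligned}$$

In the second line, use $\|\nabla f(x)\|^2\le LM/(1-\eta)+\|\nabla f(w)\|^2/\eta$. The coefficient of $M$ becomes zero by the choice of $\gamma$. The coefficient of $\|\nabla f(w)\|^2$ is nonpositive because $\kappa\ge2/\eta^3$. So the second line can be dropped.

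Let $\Phi=\|x-x^\star\|^2+(\Psi+\bar\sigma)/\eta$ and $I=\langle\nabla f(x),x-x^\star\rangle$. By (5),
$$\mathbf E\Phi^+\le\Phi-2\gamma I-\frac{\alpha\bar\sigma}{2\eta}.$$
Strong convexity gives $\mu\|x-x^\star\|^2\le I$. Also $\Psi\le2t(f(x)-f(x^\star))\le2tI$. Hence $\|x-x^\star\|^2+\Psi/\eta\le(1+\eta)I/\mu$. Since $\alpha/2\ge2\gamma\mu$, we conclude that
$$\mathbf E\Phi^+\le\Big(1-\frac{2\gamma\mu}{1+\eta}\Big)\Phi.$$
Finally, $\Psi(x)\le\|x-x^\star\|^2$ and $\|w-x^\star\|\le\|x-x^\star\|$, so $\Phi^0\le CE_0$. ∎

### B.4 Proof of Theorem 3 (Two Compressors)

We borrow the random reference point of Rand-DIANA, but use it only in the analysis. Start with $w=x^0$. After each round, reset $w$ to the new iterate with probability $p=\delta/2$. Put
$$a=\gamma L,\qquad X=L^2\|x-w\|^2,\qquad\sigma=\|h-F(w)\|_n^2,\qquad Z=X+\sigma/16.$$
Then $D\le2X+2\sigma\le32Z$.

Let primes mark values after the round and before the reset. By (6) with $\alpha=\delta$, and by (5) and Young's inequality,
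$$\mathbf E\sigma'\le(1-2p)\sigma+2pX,\qquad\mathbf EX'\le\big(1+\tfrac p4\big)X+\tfrac{4a^2}p\|\nabla f(x)\|^2+a^2N.$$
A reset replaces $X'$ by zero and $\sigma'$ by at most $2\sigma'+2X'$. Since $p\le1/2$,
$$\mathbf EZ^+\le\big(1-\tfrac{7p}8\big)\mathbf EX'+\tfrac{1+p}{16}\mathbf E\sigma'\le\big(1-\tfrac{7p}{16}\big)Z+\tfrac{4a^2}p\|\nabla f(x)\|^2+a^2N.$$

Let $\Phi=L^2\|x-x^\star\|^2+Z$, with $I$ as in B.3. Then
$$\mathbf E\Phi^+\le L^2\big(\|x-x^\star\|^2-2\gamma I\big)+\big(1-\tfrac{7p}{16}+64\rho a^2\big)Z+\tfrac{5a^2}p\|\nabla f(x)\|^2.$$
The step-size gives $64\rho a^2\le3p/16$. By (4), it also makes the last term at most $L^2\gamma I$. Since $\gamma\mu\le p/4$, we obtain $\mathbf E\Phi^+\le(1-\gamma\mu)\Phi$. Finally, $\Phi^0\le2L^2E_0$. ∎

### B.5 Proof of Theorem 4 (Leaky-DIANA)

We use a mean-square small-gain argument. Normalize $L=1$ and $x^\star=0$. Write $\nabla f_i(x)=A_ix+h_i^\star$ and $A=\frac1n\sum_iA_i$. Since $0\preceq A_i\preceq I$,
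$$\tfrac1n\textstyle\sum_i(A_i-A)^2\preceq A-A^2.\tag{19}$$

**Parameters.** By continuity of (2), we can choose $\rho'>\max\{\rho,4^b\}$ such that $\gamma:=\gamma_\star(\rho',b)\ge(1-\eta)\gamma_\star(\rho,b)$. Then $\gamma<2$. Put
$$\theta=1-\sqrt{\frac{4^b-1}{\rho'-1}},\qquad\phi=\theta(1-\delta),\qquad r=1-(1-\eta)\gamma\mu.$$
For $\lambda\in[\mu,1]$, write $m=1-\gamma\lambda$.

**The noises.** The errors
$$\chi^k=G^k-\nabla f(x^k),\qquad\zeta^k=\hat p^k-p^k,\qquad\xi^k=g^k-\nabla f(x^k)$$
are successive martingale differences. Their images under deterministic linear maps are therefore orthogonal in mean square. We have $F(x^k)-h^k=(1-\delta)p^k-\delta\zeta^k$, whose mean square is at most $(1-\delta)P_k$, where $P_k=\mathbf E\|p^k\|_n^2$. Hence
$$\begin{gathered}\mathbf E\|\zeta^k\|_n^2\le\big(\tfrac1\delta-1\big)P_k,\qquad\mathbf E\|\xi^k\|^2\le\rho(1-\delta)P_k,\\ \mathbf E\|\chi^{k+1}\|^2\le\tfrac2{\sqrt n}\big(\mathbf E\|x^{k+1}-x^k\|^2+P_k\big),\qquad\mathbf E\|\chi^0\|^2\le2E_0.\end{gathered}\tag{20}$$

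**Transfer functions.** Identify a sequence $(u^k)$ with the series $\sum_ku^kz^{-k}$, and let $u_i^k=(A_i-A)x^k+h_i^\star$. The updates give
$$c=\frac\nu{z-1}\hat p,\qquad y=\frac{\theta\delta}{z-\theta}(c+\hat p),\qquad c+y+\hat p=u-\chi+\zeta.$$
Solving these equations,
$$p=H(u-\chi)+(H-1)\zeta,\qquad H(z)=\frac{z-1}{z-1+\nu}\cdot\frac{z-\theta}{z-\phi}.$$
Also $x=(zI-I+\gamma A)^{-1}(zx^0-\gamma\xi)$.

For fixed $\nu$ and large $\kappa$, the poles $1-\nu$, $\phi$ and $m$ lie inside the circle $|z|=r$. Let $\|\cdot\|_{(r)}^2$ denote the mean square on this circle. By Parseval's identity, it equals the sum of the squared coefficients weighted by $r^{-2k}$. On the circle,
$$\frac{|z-1|}{|z-m|}\le1+\frac{1-m}{r-|m|}\le C_1,\tag{21}$$
with $C_1$ independent of $\kappa$ and $\lambda$. Indeed, $r-m\ge\eta(1-m)$ if $m\ge0$. If $m<0$, then $r-|m|\ge(2-\gamma)/2$ for large $\kappa$.

Let $P=\sum_{k\le T}r^{-2k}P_k$, which is finite. We bound the contribution of each input to $P$.

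- The inputs $x^0$ and $h^\star$ contribute at most $CE_0$. Here the zero of $H$ at $1$ cancels the pole of the constant input.
- By (20) and (21), $\chi$ contributes at most $CE_0+C_2n^{-1/2}P$, where $C_2$ is independent of $n$ and $\kappa$.
- By (19), (20) and diagonalization of $A$, the noises $\zeta$ and $\xi$ contribute at most $\mathcal GP$, where

$$\mathcal G=\big(\tfrac1\delta-1\big)\|H-1\|_{(r)}^2+\rho(1-\delta)\gamma^2\max_{\lambda\in[\mu,1]}\lambda(1-\lambda)\Big\|\frac H{z-m}\Big\|_{(r)}^2.$$

Thus $P\le CE_0+(\mathcal G+C_2n^{-1/2})P$. It suffices to find $\nu$ with $\limsup_{\kappa\to\infty}\mathcal G<1$. For large $n$ and $\kappa$ we then have $P\le CE_0$, uniformly in $T$. The formula for $x$ and (20) give $\sum_kr^{-2k}\mathbf E\|x^k\|^2\le CE_0$, which implies the theorem.

**Passing to the limit.** By (21), the expression under the maximum is at most $C_\nu\lambda$, with $C_\nu$ independent of large $\kappa$. On each interval $[\lambda_0,1]$ with $\lambda_0>0$, it converges uniformly to its value at $r=1$. So, as $\kappa\to\infty$, we may set $r=1$ and take the supremum over $\lambda\in(0,1]$.

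On the unit circle, $|z-1|/|z-1+\nu|\le2/(2-\nu)$. For $z\ne1$, the first factor of $H$ tends to $1$ as $\nu\to0$. Therefore
$$\limsup_{\nu\to0}\ \limsup_{\kappa\to\infty}\ \mathcal G\le\mathcal G_0,$$
where $\mathcal G_0$ is the same expression with $r=1$ and $H=(z-\theta)/(z-\phi)$.

**Evaluating the gain.** Let $\psi(m)=(1+\theta^2)(1+\phi m)-2\theta(\phi+m)$. Summing geometric series gives
$$\big(\tfrac1\delta-1\big)\|H-1\|_{(1)}^2=\frac{\theta\phi-\phi^2}{1-\phi^2},\qquad\Big\|\frac H{z-m}\Big\|_{(1)}^2=\frac{\psi(m)}{(1-\phi^2)(1-m^2)(1-\phi m)}.$$
Since $\gamma^2\lambda(1-\lambda)=(1-m)(\gamma-1+m)$,
$$(1-\phi^2)\,\mathcal G_0=\theta\phi-\phi^2+\rho(1-\delta)\sup_m\frac{(\gamma-1+m)\psi(m)}{(1+m)(1-\phi m)}.\tag{22}$$

Our parameters satisfy the identity
$$\begin{aligned}&(1-\theta\phi)(1+m)(1-\phi m)-\rho'(1-\delta)(\gamma-1+m)\psi(m)\\&\qquad=\phi\big[(\rho'-1)(1-\theta\phi)+\rho'\delta\big](m-\theta)^2.\end{aligned}\tag{23}$$
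To check it, note that both sides are quadratics in $m$ with the same leading coefficient. The left side and its derivative vanish at $m=\theta$, because
$$\psi(\theta)=(1-\theta^2)(1-\theta\phi),\qquad\psi'=\phi(1-\theta^2)-2\theta(1-\theta\phi),$$
$$\rho'(1-\delta)(\gamma-1+\theta)=\frac{1-\theta\phi}{1-\theta},\qquad\rho'(1-\delta)=\frac{1-\theta\phi-2\phi(1-\theta)}{(1-\theta)^2}.$$
The last two equalities follow from $\rho'\gamma=2+2(\rho'-1)(1-\theta)$ and $(1-\delta)^{-1}=1+(\rho'-1)(1-\theta)^2$.

The right side of (23) is nonnegative. Substituting into (22) gives
$$(1-\phi^2)\,\mathcal G_0\le\theta\phi-\phi^2+\frac\rho{\rho'}(1-\theta\phi)<1-\phi^2.$$
Hence $\mathcal G_0<1$, and every sufficiently small $\nu$ works. ∎
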